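# Monotonic output shaping for switched linear systems at the critical number of inputs: an exact criterion and exponential lower bounds on the order of linear controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study globally monotonic set-point tracking for a pair of linear subsystems with $n$ states, $m$ inputs and $p$ outputs, under arbitrary switching with known active mode. The eigenstructure design of Wulff, Honecker, Schmid and Reger assumes $n+p<2m$, and for $n+p>2m$ a common steady state generically does not exist. For the remaining case $n+p=2m$ we prove, under generic rank conditions, that tracking is achievable if and only if an explicit $L^1$ loop gain $\rho$ exceeds one. A static piecewise linear feedback then suffices, and so does a linear dynamic controller whose matrices depend only on the active mode. For every $\rho>1$ and every $n\in\{25,33,41,\dots\}$ we construct a single-output plant with loop gain $\rho$ for which the least order $\nu^*$ of such a linear controller satisfies, up to absolute constants,

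$$\log(n+\nu^*)\asymp \log n+n\log\Big(1+\frac1{\sqrt{n\rho(\rho-1)}}\Big).$$

For these plants the order is $\exp\Theta(\sqrt n)$ at any fixed $\rho>1$, and $\exp\Theta(n)$ at $\rho=1+1/n$.

## 1 Introduction

For a linear time-invariant plant, a globally monotonic step response can be obtained by hiding all but one closed-loop mode from each output [4]. Under arbitrary switching the hidden dynamics must also be stable for every switching signal. This can be ensured by making the closed-loop matrices simultaneously triangular [3], or by giving them common eigenvectors, which is called rectification [2].

Wulff, Honecker, Schmid and Reger [1] combine mode hiding with rectification. For two subsystems with $n+p<2m$ they give a sufficient rank condition for monotonic tracking by static linear feedback. We ask how far the dimension condition can be relaxed, and what it costs to keep the controller linear.

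For stabilisation, static linear feedback is known to be conservative, while polyhedral Lyapunov functions yield static piecewise linear controllers and linear dynamic ones [6,7]. In discrete time, memory is unnecessary once nonlinear feedback is allowed [8]. The lower bounds in [9,10] show that Lyapunov functions of switched systems can be arbitrarily complex, but they do not bound the order of a controller. For a single time-invariant plant, controller order has been studied for $\ell^1$-optimal control [11] and for monotonic tracking by output feedback [5]. We are not aware of an earlier lower bound on the order of linear switched controllers that is superpolynomial in the plant dimension at a fixed margin.

This paper makes two contributions for the case $n+p=2m$. The first is a necessary and sufficient condition for generic plants that covers all causal controllers. It involves a variant of the $L^1$ joint spectral radius, which we treat through invariant norms in the manner of [12]. The second is a family of plants for which we determine the logarithm of the least closed-loop dimension under linear control up to a constant factor, uniformly in the size of the plant and in the margin. These plants are stabilisable by static linear feedback, so the large order is caused by the shaping requirement alone.

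The lower bound rests on the observation that a linear closed loop of dimension $N$ responds to two consecutive dwell times through a kernel of rank at most $N$. At a fixed margin, the estimates that we need for such kernels are analogues of Pisier's $K$-convexity inequality [13] and of Bourgain's example showing its sharpness [14]; see [15] for an exposition. We borrow complex interpolation from the former and random sparsification from the latter.

Section 2 defines the problem and Section 3 derives the solvability criterion. Section 4 introduces the family of plants, and Section 5 determines the controller order. Examples follow in Section 6. The analytic estimates are proved in the Appendix.

## 2 Problem Definition

### 2.1 Switched linear system

Consider

$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad y=Cx,\qquad x(0)=x_0, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $\operatorname{rank}B_q=m<n$. The signal $\sigma:[0,\infty)\to\{1,2\}$ is right-continuous and has finitely many switches on bounded intervals. We write $\bar q=3-q$ and fix matrices $W_q\in\mathbb R^{(n-m)\times n}$ with $\ker W_q=\operatorname{im}B_q$.

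The Euclidean norm is $|\cdot|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

### 2.2 Common steady state

A common steady state for the reference $r\in\mathbb R^p$ is a solution of

$$W_1A_1x_{\rm ss}=0,\qquad W_2A_2x_{\rm ss}=0,\qquad Cx_{\rm ss}=r. \tag{2}$$

It determines inputs $u_{q,\rm ss}$ with $A_qx_{\rm ss}+B_qu_{q,\rm ss}=0$. We use the deviations $\xi=x-x_{\rm ss}$, $\tilde u=u-u_{\sigma,\rm ss}$ and $\tilde y=y-r$, and we put $z_q=W_q\xi$.

**Assumption 1.** The dimensions satisfy $n+p=2m$. The stacked square matrices $[W_1;W_2;C]$ and $[W_1A_1;W_2A_2;C]$ are invertible. Neither subsystem has an invariant zero.

For $n+p=2m$ these conditions hold generically. They make $x_{\rm ss}$ unique and $(z_1,z_2,\tilde y)$ a system of coordinates. In mode $q$ the input assigns $\dot z_{\bar q}$ and $\dot{\tilde y}$ freely, whereas

$$\dot z_q=W_qA_q\xi=:H_qz_q+L_qz_{\bar q}+D_q\tilde y \tag{3}$$

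does not depend on it. By the Hautus test, subsystem $q$ has no invariant zero exactly when $(H_q,L_q)$ is controllable.

**Remark 2.** The other dimensions are generically simple. If $n+p>2m$, then (2) is overdetermined and generically has no solution for a given $r\neq0$. If $n+p<2m$, there are generically further coordinates $z_0$ whose derivatives are free in both modes. One can then impose both equations (3) and $\dot{\tilde y}=-\tilde y$ in both modes, and generically stabilise the resulting single system by static feedback through $\dot z_0$.

### 2.3 Set-point tracking and controller order

**Definition 3.** A *causal controller* assigns to each $x_0$ and $\sigma$ a locally integrable input whose restriction to $[0,t)$ depends only on $x_0$ and $\sigma|_{[0,t)}$. It achieves *globally monotonic tracking* if, for every $x_0$:

- each component of $\tilde y$ is monotonic for every $\sigma$;
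- $\sup_\sigma|\xi(t)|$ is bounded and tends to zero as $t\to\infty$.

**Definition 4.** A *linear controller of order $\nu$* has the form

$$\dot\eta=\hat A_\sigma\eta+\hat B_\sigma\xi,\qquad \tilde u=\hat C_\sigma\eta+F_\sigma\xi,\qquad \eta\in\mathbb R^\nu,$$

where $\eta(0)$ may be any function of $x_0$.

The control law of [1] is the case $\nu=0$.

**Problem 5.** Under Assumption 1, determine whether globally monotonic tracking is achievable. If so, find the least order $\nu^*$ of a linear controller that achieves it.

## 3 Solvability at the critical number of inputs

If $\tilde y(0)=0$, monotonic convergence forces $\tilde y\equiv0$. By (3), $z_q$ can then be steered in mode $q$ only through $z_{\bar q}$, and a switch reverses these roles. The following quantity measures the gain of this loop.

**Definition 6.** Let $K_q(t)=-e^{-H_qt}L_q$. For a nonnegative function $h$ of row vectors $v\in\mathbb R^{1\times(n-m)}$, put

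$$(T_qh)(v)=\int_0^\infty h\big(vK_q(t)\big)\,dt\in[0,\infty].$$

The *loop gain* of (1) is

$$\rho=\sup_{k\ge1}a_k^{1/k},\qquad a_k=\inf_{|v|=1}\big((T_2T_1)^k|\cdot|\big)(v).$$

Controllability gives $a_1>0$, and monotonicity of $T_q$ gives $a_{j+k}\ge a_ja_k$. Hence $\rho=\lim a_k^{1/k}$.

All our linear controllers come from the next lemma. It adapts the idea of representing the state in redundant coordinates [6,7].

**Lemma 7.** For $q=1,2$ let $\Xi_q$ be a finite-dimensional normed space with linear maps $X_q:\Xi_q\to\ker C$, $S_q:\Xi_q\to\Xi_q$ and $R_q:\Xi_q\to\Xi_{\bar q}$. Suppose that $V_q=W_qX_q$ is onto and that, for some $\gamma>0$ and all $t\ge0$,

$$W_qA_qX_q=V_qS_q,\qquad W_{\bar q}X_q=V_{\bar q}R_q,\qquad \|e^{S_qt}\|\le e^{-\gamma t},\qquad \|R_1\|\,\|R_2\|<1. \tag{4}$$

Then a linear controller of order $\dim\Xi_1+\dim\Xi_2$ gives $\dot{\tilde y}=-\tilde y$ and uniform exponential stability under arbitrary switching.

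*Proof.* After rescaling one norm we have $\|R_1\|,\|R_2\|<1$. Choose linear maps $Q_q,P_q$ and a number $g$ such that, for both $q$,

$$V_qQ_q=W_qA_qX_{\bar q},\qquad V_qP_q=W_q(A_q+I),\qquad g(1-\|R_{\bar q}\|)\ge\gamma+\|Q_q\|.$$

The controller state is $(\eta_1,\eta_2)\in\Xi_1\times\Xi_2$. Put $\eta_0=\xi-X_1\eta_1-X_2\eta_2$. In mode $q$ set

$$\dot\eta_q=S_q\eta_q+(Q_q+gR_{\bar q})\eta_{\bar q}+P_q\eta_0,\qquad \dot\eta_{\bar q}=-g\eta_{\bar q}, \tag{5}$$

$$B_q\tilde u=X_1\dot\eta_1+X_2\dot\eta_2-\eta_0-A_q\xi .$$

The last equation is solvable, because by (4) the matrix $W_q$ maps its right-hand side to $W_qA_q(X_1\eta_1+X_2\eta_2+\eta_0-\xi)=0$.

It follows that $\dot\eta_0=-\eta_0$. Since $\tilde y=C\eta_0$, also $\dot{\tilde y}=-\tilde y$. In either mode, the upper right derivative of $\|\eta_1\|+\|\eta_2\|$ is at most $-\gamma(\|\eta_1\|+\|\eta_2\|)+\|P_q\eta_0\|$. This proves stability. ∎

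**Theorem 8 (Solvability).** Under Assumption 1 the following are equivalent.

(a) Some causal controller achieves globally monotonic tracking.

(b) $\rho>1$.

(c) A linear controller of finite order achieves globally monotonic tracking.

(d) A static, mode-dependent, Lipschitz and piecewise linear state feedback achieves globally monotonic tracking.

In (c) and (d) one can obtain $\dot{\tilde y}=-\tilde y$ and uniform exponential stability.

*Proof.* Each of (c) and (d) implies (a).

*(a) ⇒ (b).* Apply the controller to a basis of $\ker C$ and superpose the resulting inputs $\tilde u$. This gives a causal rule that is linear in $\xi(0)\in\ker C$ and keeps $\tilde y\equiv0$. Its trajectories are uniformly bounded, and they halve $|\xi|$ at some fixed time. Restarting the rule at multiples of that time gives uniform exponential decay at some rate $\gamma>0$.

Let $h_q(v)=\sup e^{\gamma t}|vz_q(t)|$, where the supremum is over all $t\ge0$, all $\sigma$, and all $\xi(0)$ in the unit ball of $\ker C$. Both $h_q$ are norms.

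Take $v\ne0$ with $(T_qh_{\bar q})(v)<\infty$. Then $ve^{-H_qt}L_q$ is an integrable exponential polynomial, so it tends to zero with all its derivatives. Controllability gives $ve^{-H_qt}\to0$. Continuing a signal by mode $q$ from time $t_0$ does not change $\xi(t_0)$, and along this continuation (3) yields

$$vz_q(t_0)=\int_0^\infty vK_q(t)\,z_{\bar q}(t_0+t)\,dt. \tag{6}$$

Consequently

$$h_q(v)\le\int_0^\infty e^{-\gamma t}h_{\bar q}(vK_q(t))\,dt<(T_qh_{\bar q})(v).$$

The inequality $h_q(v)<(T_qh_{\bar q})(v)$ also holds when the right side is infinite. By Fatou's lemma, $T_qh_{\bar q}$ is lower semicontinuous. Compactness of the sphere therefore gives $T_qh_{\bar q}\ge\theta h_q$ for some $\theta>1$. Iteration yields $\rho\ge\theta^2$.

*(b) ⇒ (c).* Choose $k$ with $a_k>1$. Let $T_q^\tau$ denote $T_q$ with the integral restricted to $[0,\tau]$. By controllability it maps norms to norms. Monotone convergence and compactness give $\tau<\infty$ and $\theta>1$ with $(T_2^\tau T_1^\tau)^k|\cdot|\ge\theta^{2k}|\cdot|$. The norms

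$$h_2=\sum_{j=0}^{k-1}\theta^{-2j}(T_2^\tau T_1^\tau)^j|\cdot|,\qquad h_1=\theta^{-1}T_1^\tau h_2$$

then satisfy $T_q^\tau h_{\bar q}\ge\theta h_q$. By approximation, with a slightly smaller $\theta>1$, we may take $h_q$ to be the support function of a symmetric polytope $\Omega_q$.

For an integer $J$ and $\Delta=\tau/J$, consider the recursion

$$z^{j+1}=\Phi z^j+\Delta L_qw^j,\qquad w^j\in\Omega_{\bar q},\qquad \Phi=I+\Delta H_q+\Delta^2I.$$

The set of $z^0$ that can be steered to $z^J=0$ has support function $\Delta\sum_{j=1}^Jh_{\bar q}(v\Phi^{-j}L_q)$. As $J\to\infty$, this converges to $T_q^\tau h_{\bar q}$ uniformly on the sphere. For large $J$ the set therefore contains $\sqrt\theta\,\Omega_q$, for both $q$.

Choose one such trajectory from each vertex of $\sqrt\theta\,\Omega_q$. Let the columns of $X_q$ be all states $(z_q,z_{\bar q},\tilde y)=(z^j,w^j,0)$, $0\le j<J$, on these trajectories. Give the coefficient space $\Xi_q$ the $\ell^1$ norm. Let $\Pi_q$ send each coordinate vector to its successor on the trajectory, and the last one to zero. Then

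$$S_q=(\Pi_q-I)/\Delta-\Delta I$$

satisfies $V_qS_q=W_qA_qX_q$ and $\|e^{S_qt}\|_1\le e^{-\Delta t}$.

The columns of $V_q$ include the vertices of $\sqrt\theta\,\Omega_q$, so $V_q$ is onto. Since $w^j\in\Omega_{\bar q}$, we also have $W_{\bar q}X_q=V_{\bar q}R_q$ with $\|R_q\|_1\le\theta^{-1/2}$. Lemma 7 applies with $\gamma=\Delta$.

*(b) ⇒ (d).* We apply vertex interpolation [16] to this construction. In the coordinates $(z_1,z_2)$,

$$X:=[X_1\ X_2]=\begin{bmatrix}V_1&0\\0&V_2\end{bmatrix}\begin{bmatrix}I&R_2\\R_1&I\end{bmatrix},$$

so $X$ maps onto $\ker C$. Thus $\|\xi\|_X=\min\{\|\eta\|_1:X\eta=\xi\}$ is a polyhedral norm on $\ker C$.

For $\eta_0=0$, write (5) as $\dot\eta=\Lambda_q\eta$. The column sums give $\|I+\delta\Lambda_q\|_1\le1-\delta\gamma$ for small $\delta>0$. At each vertex $\xi$ of the unit ball, the controller of Lemma 7, evaluated at a minimising $\eta$, therefore supplies an input with

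$$A_q\xi+B_q\tilde u\in\ker C,\qquad \|\xi+\delta(A_q\xi+B_q\tilde u)\|_X\le(1-\delta\gamma)\|\xi\|_X .$$

Triangulate the boundary of the ball without new vertices, and extend these inputs linearly on each simplicial cone. Both properties then hold throughout $\ker C$.

Apply this feedback to the component $(z_1,z_2,0)$ of the state, and add a term linear in $\tilde y$ that makes $\dot{\tilde y}=-\tilde y$. The norm of that component decays at rate $\gamma$, up to a forcing term proportional to $|\tilde y|$. ∎

## 4 A family of switched systems

Let $d\ge6$ be even, let $M\ge d$ be an integer, and let $\kappa>0$. Define

$$H=\operatorname{diag}\left(\begin{bmatrix}1&M^j\\-M^j&1\end{bmatrix}\right)_{j=1}^d,\qquad b=[1\ 0\ 1\ 0\ \cdots\ 1\ 0]^\top\in\mathbb R^{2d}.$$

The plant $\Sigma(d,M,\kappa)$ has $n=4d+1$, $m=2d+1$, $p=1$ and

$$A_1=A_2=\begin{bmatrix}H&-bb^\top&b\\-\kappa I&H&0\\0&0&0\end{bmatrix},\quad B_1=\begin{bmatrix}0&0\\I&0\\0&1\end{bmatrix},\quad B_2=\begin{bmatrix}I&0\\0&0\\0&1\end{bmatrix},\quad C=[0\ 0\ 1].$$

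We take $z_1,z_2$ to be the first two blocks of $\xi$. Then

$$K_1(t)=e^{-Ht}bb^\top,\qquad K_2(t)=\kappa e^{-Ht},\qquad b^\top e^{-Ht}b=e^{-t}f(t),\qquad f(t)=\sum_{j=1}^d\cos(M^jt).$$

We write $\mathsf E$ for integration against $e^{-s-t}\,ds\,dt$ on $[0,\infty)^2$. Inside $\mathsf E$, functions of one variable, such as $f$, are evaluated at $s+t$.

**Lemma 9.** The plant $\Sigma(d,M,\kappa)$ satisfies Assumption 1 and has loop gain $\rho=\kappa\,\mathsf E|f|$. Static linear feedback can give both modes the same closed-loop matrix with any prescribed real spectrum.

*Proof.* The pair $(H,b)$ is controllable because the frequencies are distinct. Hence there are no invariant zeros. A nonzero solution of (2) with $r=0$ would require $\kappa b^\top H^{-2}b=1$. This is impossible, since

$$b^\top H^{-2}b=\sum_j\frac{1-M^{2j}}{(1+M^{2j})^2}<0.$$

The identity $K_2(s)K_1(t)=\kappa e^{-H(s+t)}bb^\top$ gives $a_k=a_1(\kappa\mathsf E|f|)^{k-1}$ with $0<a_1<\infty$. This proves the formula for $\rho$.

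The last input is common to both modes, and it alone controls the plant. Indeed, removing the integrator and cancelling $-bb^\top$ by feedback leaves the pair

$$\left(\begin{bmatrix}H&0\\-\kappa I&H\end{bmatrix},\begin{bmatrix}b\\0\end{bmatrix}\right).$$

As $H$ is diagonalisable, the left eigenvectors of this matrix are $[v\ 0]$ with $v$ a left eigenvector of $H$. They all satisfy $vb\ne0$, so pole placement applies. ∎

We next relate the controller order to an approximation problem.

**Definition 10.** Let $\mathcal K_N$ be the set of kernels $\phi(s,t)=\sum_{i=1}^N\alpha_i(s)\beta_i(t)$ with continuous real factors and $|\phi|\le1$ on $[0,\infty)^2$. Put

$$\Gamma(N)=\sup_{\phi\in\mathcal K_N}\mathsf E[\phi f].$$

**Proposition 11.** If a linear controller of order $\nu$ achieves globally monotonic tracking for $\Sigma(d,M,\kappa)$, then $\kappa\,\Gamma(n+\nu)\ge1$.

*Proof.* Fix $\xi(0)\in\ker C\setminus\{0\}$. Then $\tilde y\equiv0$, and $\xi$ is bounded uniformly in $t$ and $\sigma$. Since $e^{-Ht}\to0$, identity (6) holds for all $v$.

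Let $\beta=\sup_{t,\sigma}|b^\top z_2(t)|$. If $\beta=0$, then (6) gives first $z_1\equiv0$ and then $z_2\equiv0$, contrary to the choice of $\xi(0)$. So $0<\beta<\infty$.

Let $\mathcal A_q$ be the closed-loop matrices, and let $\chi\in\mathbb R^{n+\nu}$ be the closed-loop state reached at some time $t_0$ under some signal. Continue with mode 2 for a time $s$, and then with mode 1 for a time $t$. The resulting value of $b^\top z_2/\beta$ is

$$\phi(s,t)=\beta^{-1}\,w\,e^{\mathcal A_1t}e^{\mathcal A_2s}\chi$$

for a fixed row vector $w$. Hence $\phi\in\mathcal K_{n+\nu}$. Applying (6) twice gives

$$b^\top z_2(t_0)=\kappa\beta\,\mathsf E[\phi f].$$

Taking the supremum of the absolute value over $t_0$ and $\sigma$ yields $\beta\le\kappa\beta\,\Gamma(n+\nu)$. ∎

**Proposition 12.** Let $\varphi(t)$ be a real linear combination of $N$ functions $\cos\omega t$, with $|\varphi|\le1$ and $\kappa\,\mathsf E[\varphi f]>1$. Then $\nu^*\le4N+8d$ for $\Sigma(d,M,\kappa)$.

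*Proof.* For bounded scalar functions $w$ on $[0,\infty)$, put

$$V_1w=\int_0^\infty e^{-Ht}b\,w(t)\,dt,\qquad V_2w=\kappa\int_0^\infty te^{-Ht}b\,w(t)\,dt.$$

For small $\gamma\in(0,1)$, the function $w_*(t)=e^{-\gamma t}\varphi(t)$ satisfies $\theta:=b^\top V_2w_*>1$.

The two maps send $e^{-jt}$ to $(H+jI)^{-1}b$ and $\kappa(H+jI)^{-2}b$. Each of these families, for $j=1,2,\dots$, spans $\mathbb R^{2d}$. Indeed, a row vector that annihilates one of them annihilates the whole rational function of $j$, and so is zero by controllability. We can therefore choose at most $4d$ of these exponentials on whose span both maps are onto.

Let $\Xi_1=\Xi_2$ be spanned by these exponentials and by $e^{-\gamma t}\cos\omega t$ and $e^{-\gamma t}\sin\omega t$ for the frequencies of $\varphi$. Use the norm $\|w\|=\sup_{t\ge0}e^{\gamma t}|w(t)|$ and take $S_1=S_2=d/dt$. Then $e^{S_qt}$ is the left shift, and its norm is at most $e^{-\gamma t}$. Define

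$$R_1w=\frac{w(0)}\theta\,w_*,\qquad R_2=I,\qquad X_1w=(V_1w,\,V_2R_1w,\,0),\qquad X_2w=(V_1w,\,V_2w,\,0).$$

We have $\|R_1\|\,\|R_2\|\le1/\theta$ and $b^\top V_2R_1w=w(0)$. Integration by parts gives

$$V_1\dot w=HV_1w-bw(0),\qquad V_2\dot w=HV_2w-\kappa V_1w.$$

Thus (4) holds, and Lemma 7 applies. ∎

## 5 Main Results: Order of linear tracking controllers

**Theorem 13 (Least controller order).** There is an absolute constant $M_0$ with the following property. Let $d\ge6$ be even, let $\rho>1$, and put $\varepsilon=\min\{1,\rho-1\}$. Choose an integer $M\ge M_0d/\varepsilon$ and set $\kappa=\rho/\mathsf E|f|$. Then $\Sigma(d,M,\kappa)$ has loop gain $\rho$, a static piecewise linear feedback achieves globally monotonic tracking, and

$$\log(n+\nu^*)\asymp\log n+n\log\Big(1+\frac1{\sqrt{n\rho(\rho-1)}}\Big). \tag{7}$$

*Proof.* The first two claims follow from Lemma 9 and Theorem 8. Put

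$$\lambda_0=\big(d\rho(\rho-1)\big)^{-1/2}.$$

The right side of (7) is comparable to $\log d+d\log(1+\lambda_0)$.

Let $Z=\sum_{j=1}^d\cos U_j$, with $U_j$ independent and uniform on $[0,2\pi)$, and let $p_Z$ be its density. For large $M_0$, Lemma 16 gives $\mathsf E|f|\asymp\mathbb E|Z|\asymp\sqrt d$.

*Step 1: lower bound for $\rho\ge1+\varepsilon_0$.* Here $\varepsilon_0\in(0,1)$ is an absolute constant, fixed in Step 2. Let $N=n+\nu^*$. Since $N\ge n$, it suffices to prove $\log N\gtrsim d\log(1+\lambda_0)$. Proposition 11 provides $\phi\in\mathcal K_N$ with

$$\mathsf E[\phi f]\ge\frac{\mathsf E|f|}{\rho+\varepsilon}. \tag{8}$$

Lemma 17(i) then gives $\log N\gtrsim\sqrt d/\rho\gtrsim d\lambda_0$, as required.

*Step 2: lower bound for $\rho=1+\varepsilon<1+\varepsilon_0$.* Now (8) gives $\mathsf E[|f|-\phi f]\lesssim\varepsilon\sqrt d$. We show that this forces $\phi$ to correlate with an oscillating function of $f$.

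Fix a smooth probability density $w$ with compact support in $(1/2,1)$, and put

$$\psi_\lambda(x)=\int\frac{\sin(\lambda ax)}{\lambda a}\,w(a)\,da .$$

This function is odd and 1-Lipschitz, so $|\psi_\lambda(x)|\le|x|$. Therefore

$$\psi_\lambda(|f|)-\phi\,\psi_\lambda(f)=\psi_\lambda(|f|)\,(1-\phi\operatorname{sgn}f)\le|f|-\phi f. \tag{9}$$

Moreover, $\psi_1$ is a Schwartz function with $\int_0^\infty\psi_1=\int a^{-2}w(a)\,da\ge1$. By Lemma 16,

$$\mathbb E\,\psi_\lambda(|Z|)=\frac2{\lambda^2}\int_0^\infty\psi_1(x)\,p_Z(x/\lambda)\,dx\ge\frac2{\lambda^2}\Big(p_Z(0)-O\Big(\frac1{\lambda d}\Big)\Big).$$

Replacing $Z$ by $f$ costs $O(d/M)=O(\varepsilon)$. Hence (9) gives, with absolute constants $c_1>0$ and $c_2\ge1$,

$$\mathsf E[\phi\,\psi_\lambda(f)]\ge\frac{c_1}{\lambda^2\sqrt d}\Big(1-\frac{c_2}{\lambda\sqrt d}-c_2\varepsilon\lambda^2d\Big).$$

Let $\lambda_1=(4c_2\varepsilon d)^{-1/2}\asymp\lambda_0$. For small $\varepsilon_0$, the bracket is at least $1/2$ for every $\lambda\in[\lambda_1/4,\lambda_1]$. By the definition of $\psi_\lambda$, each such $\lambda$ yields a $\mu\in[\lambda/2,\lambda]$ with

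$$\big|\mathsf E[\phi\,e^{i\mu f}]\big|\gtrsim\frac1{\mu\sqrt d}. \tag{10}$$

If $\lambda_1<2$, take $\lambda=\lambda_1/4$. Lemma 17(ii) and (10) give

$$N^{2\mu}\gtrsim \frac{e^{\mu^2d/5}}{\mu\sqrt d}.$$

Since $\mu^2d\gtrsim1/\varepsilon_0$, this implies $N^{2\mu}\ge e^{\mu^2d/10}$ for small $\varepsilon_0$. Thus $\log N\ge\mu d/20\gtrsim d\lambda_0$.

If $\lambda_1\ge2$, take $\lambda=\lambda_1$. Then $1\le\mu\le1/\varepsilon\le M/20$. Lemma 17(iii) and (10) give

$$N\ge\sqrt{Nd}\gtrsim(5/4)^d\mu^{d/3-1}\ge\big(\tfrac54\,\mu^{1/6}\big)^d.$$

As $N\ge25$ and $\mu\asymp\lambda_0$, we again obtain $\log N\gtrsim d\log(1+\lambda_0)$.

*Step 3: a smooth approximation of the sign.* For the upper bound we construct $\varphi$ as in Proposition 12, that is, with $\mathsf E[\varphi f]>\mathsf E|f|/\rho$. We may assume $\rho\le\sqrt d$. Indeed, the function constructed for $\rho=\sqrt d$, where $d\lambda_0\le2$, also serves all larger $\rho$.

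Let $Y$ have density $p_Y$ proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. With an absolute constant $A$ to be chosen, put

$$\lambda=A\lambda_0,\qquad a=\lambda\sqrt d=\frac A{\sqrt{\rho(\rho-1)}},\qquad \psi(x)=2\int_0^{\lambda x}p_Y .$$

Then $x\psi(x)=|x|\Pr(|Y|<\lambda|x|)$.

By Lemma 16, $|Z|\gtrsim\sqrt d$ with probability at least $1/2$. Also, taking $Y$ independent of $Z$,

$$\mathbb E|Z|-\mathbb E[Z\psi(Z)]=\mathbb E\big[|Z|\,\mathbf 1_{|Z|\le|Y|/\lambda}\big]\le p_Z(0)\,\mathbb EY^2/\lambda^2.$$

These two facts give absolute constants $c_3,c_4>0$ with

$$Q:=\frac{\mathbb E[Z\psi(Z)]}{\mathbb E|Z|}\ge\max\Big\{c_3\min(a,1),\ 1-\frac{c_4}{a^2}\Big\}.$$

Take $A$ large. If $\rho\ge2/c_3$, then $\rho Q\ge c_3\min(A,\rho)\ge2$. If $\rho<2/c_3$, then

$$\rho Q\ge\rho-c_4\rho^2(\rho-1)/A^2\ge1+\varepsilon/2.$$

In both cases $\mathbb E[Z\psi(Z)]-\mathbb E|Z|/\rho\gtrsim\varepsilon$, because $\rho\le\sqrt d$.

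The Lipschitz constant of $x\psi(x)$ is finite and does not depend on $\lambda$. For large $M_0$, Lemma 16 therefore gives

$$\mathsf E[f\psi(f)]-\mathsf E|f|/\rho\ge c_5\varepsilon \tag{11}$$

with an absolute constant $c_5\in(0,1)$.

*Step 4: reduction to few frequencies.* Let $\|\cdot\|_{\mathbb A}$ denote the sum of the absolute Fourier coefficients. This norm is submultiplicative. The Cauchy–Schwarz inequality and Parseval's identity, applied to the derivative, give $\|e^{i\omega\cos x}\|_{\mathbb A}\le1+2|\omega|$.

On the $d$-dimensional torus put $f_0(x)=\sum_j\cos x_j$ and $\Psi=\psi(f_0)$. The function $\psi'$ is an integral of exponentials $e^{i\omega x}$, $|\omega|\le\lambda$, against a measure of total variation at most $2\lambda/\pi$. Hence

$$\|\psi'(\vartheta f_0)\|_{\mathbb A}\le\lambda(1+2\lambda)^d\qquad(0\le\vartheta\le1).$$

We have $\Psi=f_0\int_0^1\psi'(\vartheta f_0)\,d\vartheta$ and $\partial_j\Psi=-\psi'(f_0)\sin x_j$. So both $\|\Psi\|_{\mathbb A}$ and $\sum_j\|\partial_j\Psi\|_{\mathbb A}$ are at most

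$$d\lambda(1+2\lambda)^d\le(1+2\lambda)^{2d}=:\mathcal N .$$

Apply Lemma 18 with $\delta=c_5\varepsilon/(4d)$, and put

$$\varphi(t)=\frac{\tilde\Psi(Mt,\dots,M^dt)}{1+\delta}.$$

Then $|\varphi|\le1$ and $|\varphi-\psi(f)|\le2\delta$. Since $|f|\le d$, inequality (11) gives $\mathsf E[\varphi f]>\mathsf E|f|/\rho$. Proposition 12 yields $\nu^*\lesssim d(\mathcal N/\delta)^3$. Finally, $1/\varepsilon\le1+2d\lambda_0^2$, so

$$\log(n+\nu^*)\lesssim\log d+d\log(1+\lambda_0). \qquad ∎$$

**Remark 14.** Proposition 11 uses only one nonzero initial state from which $\tilde y\equiv0$ and $\xi$ is uniformly bounded. The lower bound in (7) therefore extends to three related problems.

1. *Non-overshooting tracking.* Consider a stabilising linear controller whose initial state depends continuously on $x_0$. Suppose that $\tilde y$ never changes sign, for all $\sigma$ and all $x_0$ near $x_{\rm ss}$. Approaching $\tilde y(0)=0$ from both sides forces $\tilde y\equiv0$, so the bound applies.
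2. *Stabilisation.* Delete the last state and the last input. This gives a plant with $4d$ states and $2d$ inputs that is stabilisable by piecewise linear feedback. Every stabilising linear controller for it obeys the bound.
3. *The standing assumption of [1].* Append a decoupled integrator with its own input. The resulting non-generic plant has $n+p<2m$, right-invertible subsystems and a static linear stabiliser. A controller of order $\nu$ for it is a controller of order $\nu+1$ for the original plant, so the bound persists.

**Remark 15.** Each plant of Theorem 13 has an open neighbourhood on which tracking is achievable and the lower bound in (7) holds. Small perturbations preserve Assumption 1 and change $K_1,K_2$ little in $L^1$, so they preserve $a_k>1$.

Now fix $N$ with $\kappa\Gamma(N)<1$, and put $\beta'=\sup_{t,\sigma}|z_2(t)|$. For a perturbed plant and a closed loop of dimension at most $N$, the proof of Proposition 11 gives

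$$\beta\le\kappa\Gamma(N)\beta+o(1)\beta',\qquad \beta'\le\kappa|b|\beta+o(1)\beta'.$$

The $o(1)$ terms tend to zero with the perturbation and do not depend on the controller. For small perturbations this forces $\beta'=0$, a contradiction. Steps 1 and 2 use only $\kappa\Gamma(N)\ge1$ and $N\ge n$, so the claim follows.

## 6 Examples

### 6.1 A third-order system

Let $n=3$, $m=2$, $p=1$, and take $H_1=H_2=1$ and $L_1=-L_2=\alpha\ne0$ in (3). Assumption 1 holds and $\rho=\alpha^2$. By Theorem 8, monotonic tracking is achievable for $|\alpha|>1$, and no causal controller achieves it for $|\alpha|\le1$.

A common closed-loop eigenvector in $\ker C$ would require

$$(1-\lambda_1)(1-\lambda_2)=-\alpha^2,$$

which no negative eigenvalues satisfy. Monotonic design by rectification thus fails for every $\alpha$.

### 6.2 The family of Theorem 13

Formula (7) has the following special cases.

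| Loop gain | Least closed-loop dimension $n+\nu^*$ |
|---|---|
| fixed $\rho>1$ | $\exp\Theta(\sqrt n)$ |
| $\rho=1+1/n$ | $\exp\Theta(n)$ |
| $0<\rho-1\le n^{-2}$ | $(\rho-1)^{-\Theta(n)}$ |

Along a sequence of these plants, the order is polynomial in $n$ exactly when $\rho$ is at least a constant multiple of $\sqrt n/\log n$. Static linear feedback therefore needs at least this much loop gain, whereas piecewise linear feedback needs only $\rho>1$.

Rectification needs still more. A common eigenvector in $\ker C$ with real eigenvalues $\lambda_1,\lambda_2$ requires

$$1=\kappa\,b^\top(H-\lambda_2I)^{-1}(H-\lambda_1I)^{-1}b\le\frac{\kappa}{M^2-1}.$$

At fixed $n$, the loop gain that it needs is thus unbounded as $M\to\infty$.

## 7 Conclusion

For generic pairs of subsystems, the dimension condition of [1] can be relaxed to $n+p=2m$ and no further. At equality, monotonic tracking is achievable exactly when the loop gain exceeds one. No design based on linear controllers of polynomial order can cover all these plants, even if the loop gain is required to exceed an arbitrarily large constant.

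The matching upper bound is proved only for the constructed family. We leave open whether other plants require larger orders at the same loop gain, and which plants admit a static linear solution.

## 8 Appendix

We keep the notation of Sections 4 and 5, with $d\ge6$ even and $M\ge d$. The Bessel functions are denoted by $J_k$ and $I_0$.

**Lemma 16.** The density $p_Z$ is even and satisfies

$$\max p_Z=p_Z(0)\asymp d^{-1/2},\qquad |p_Z'|\lesssim1/d.$$

In particular, $\mathbb E|Z|\asymp\sqrt d$. Every 1-Lipschitz function $\psi$ satisfies

$$|\mathsf E\,\psi(f)-\mathbb E\,\psi(Z)|\le\frac{4\pi d}{M-1}.$$

*Proof.* Fourier inversion gives $p_Z(x)=\pi^{-1}\int_0^\infty J_0(\omega)^d\cos(\omega x)\,d\omega$, where $J_0^d\ge0$.

We have $J_0(\omega)=1-\omega^2/4+O(\omega^4)$ near zero, $|J_0|<1$ elsewhere, and $J_0(\omega)=O(\omega^{-1/2})$ at infinity. Hence $|J_0(\omega)|\le(1+c\omega^2)^{-1/4}$ for an absolute $c>0$. Integration gives the upper bounds on $p_Z$ and $|p_Z'|$. The lower bound follows from $J_0^d\ge3/4$ on $[0,d^{-1/2}]$. The bound on the density and $\mathbb EZ^2=d/2$ give $\mathbb E|Z|\asymp\sqrt d$.

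For the last claim we may assume $\psi(0)=0$, so that $|\psi(f)|\le d$. Under $\mathsf E$, the variable $\tau=s+t$ has density $\tau e^{-\tau}$, whose total variation is less than one. With $U_i$ independent of $\tau$, put

$$\tau'=\tau+\sum_{i=1}^dU_iM^{-i}.$$

The densities of $\tau$ and $\tau'$ differ by at most $2\pi/(M-1)$ in $L^1$. The angles $M^j\tau+\sum_{i\le j}M^{j-i}U_i$ are independent and uniform modulo $2\pi$, and they differ from $M^j\tau'$ by at most $2\pi/(M-1)$. Each of these two replacements costs at most $2\pi d/(M-1)$. ∎

**Lemma 17.** Let $\phi\in\mathcal K_N$ with $N\ge3$. Then:

(i) $|\mathsf E[\phi f]|\lesssim\log N$;

(ii) $|\mathsf E[\phi e^{i\mu f}]|\le20\,e^{-\mu^2d/5}N^{2\mu}$ for $0<\mu\le1/2$;

(iii) $|\mathsf E[\phi e^{i\mu f}]|\le7\sqrt N\,\big(\tfrac45\mu^{-1/3}\big)^d$ for $1\le\mu\le M/20$.

*Proof.* For a unit vector $\alpha\in L^2(e^{-t}dt)$, Parseval's identity and the Cauchy–Schwarz inequality give

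$$\sum_{k\in\mathbb Z}\Big|\int_0^\infty\alpha(t)e^{ikt-t}dt\Big|^2=2\pi\int_0^{2\pi}\Big|\sum_{l\ge0}\alpha(t+2\pi l)e^{-t-2\pi l}\Big|^2dt\le\frac{2\pi}{1-e^{-2\pi}}<7.$$

On this space, $\phi$ is the kernel of an operator of rank at most $N$ and Hilbert–Schmidt norm at most one. Its singular values sum to at most $\sqrt N$. The singular value decomposition therefore gives

$$\sum_{k\in\mathbb Z}\big|\mathsf E[\phi\,e^{ik(s+t)}]\big|\le7\sqrt N. \tag{12}$$

For $\zeta\in\mathbb C$, let $g(x)=e^{\zeta\cos x}$ and

$$\beta(\zeta)=\max_l\sum_{k\equiv l\ (\mathrm{mod}\ M)}|\hat g(k)|.$$

If a $2\pi$-periodic function $G$ has Fourier coefficients bounded by one, those of $g(t)G(Mt)$ are bounded by $\beta(\zeta)$. By induction, those of $e^{\zeta f}$ are bounded by $\beta(\zeta)^d$. With (12) this gives, for every $N\ge1$,

$$|\mathsf E[\phi\,e^{\zeta f}]|\le7\sqrt N\,\beta(\zeta)^d. \tag{13}$$

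Expanding $g$ in powers of $\cos x$ also gives

$$\sum_{|k|\ge l}|\hat g(k)|\le\sum_{j\ge l}\frac{|\zeta|^j}{j!}. \tag{14}$$

*Parts (i) and (ii).* Let $|\zeta|\le1/2$. Then $\hat g(0)=I_0(\zeta)$ and $|I_0(\zeta)|\ge2-I_0(1/2)>0.9$. By (14), a nonzero residue class contributes at most $e^{1/2}-1<0.9$ to $\beta(\zeta)$. The zero class contributes at most $|I_0(\zeta)|+2^{-M}$. Thus $\beta(\zeta)\le(1+1/d)|I_0(\zeta)|$.

By (13), the analytic function

$$P(\zeta)=\frac{\mathsf E[\phi\,e^{\zeta f}]}{20\,I_0(\zeta)^d}$$

is bounded by $\sqrt N$ on this disc. For real $\zeta$ it is bounded by one, because $|\mathsf E[\phi e^{\zeta f}]|\le\mathsf E[e^{\zeta f}]$ and (13) applies to the constant kernel.

In the upper half-disc, the harmonic measure of the arc is

$$\frac2\pi\arg\frac{1+2\zeta}{1-2\zeta}\le\frac4\pi\arctan|2\zeta|\le4|\zeta|.$$

The maximum principle for $\log|P|$ on both half-discs gives $|P(\zeta)|\le N^{2|\zeta|}$.

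Since $P'(0)=\mathsf E[\phi f]/20$, Cauchy's estimate at radius $1/(2\log N)$ proves (i). Taking $\zeta=i\mu$ and using $0<J_0(\mu)\le e^{-\mu^2/5}$ proves (ii).

*Part (iii).* For $\zeta=i\mu$ we have $|\hat g(k)|=|J_{|k|}(\mu)|$. Landau's bound [17] states that $|J_k(\mu)|\le0.79\,\mu^{-1/3}$ for all $k\ge0$ and $\mu>0$. Each residue class contains at most one $k$ with $|k|<M/2$. By (14), the remaining terms sum to at most

$$\sum_{j\ge M/2}(e\mu/j)^j\le2\cdot3^{-M/2}\le0.01\,\mu^{-1/3},$$

where we used $M\ge20\mu\ge20$. Hence $\beta(i\mu)\le\frac45\mu^{-1/3}$, and (13) proves (iii). ∎

**Lemma 18.** Let $\Psi\ne0$ be a real even function on the $d$-dimensional torus. Suppose that $\|\Psi\|_{\mathbb A}$ and $\sum_j\|\partial_j\Psi\|_{\mathbb A}$ are at most $\mathcal N$, where $\mathcal N\ge1$. For $0<\delta<1$ there is a real combination $\tilde\Psi$ of $O(d(\mathcal N/\delta)^3)$ functions $\cos(k\cdot x)$ with $|\tilde\Psi-\Psi|\le\delta$ everywhere.

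*Proof.* Draw $k_1,\dots,k_N\in\mathbb Z^d$ independently with probabilities $|\hat\Psi(k)|/\|\Psi\|_{\mathbb A}$, and put

$$\tilde\Psi(x)=\frac{\|\Psi\|_{\mathbb A}}N\sum_{i=1}^N\operatorname{sgn}\hat\Psi(k_i)\,\cos(k_i\cdot x).$$

Its mean is $\Psi$. With respect to the maximum norm, both the Lipschitz constant of $\Psi$ and the expected Lipschitz constant of $\tilde\Psi$ are at most $\sum_k\|k\|_1|\hat\Psi(k)|\le\mathcal N$. So $\tilde\Psi-\Psi$ is $3\mathcal N$-Lipschitz with probability at least $1/2$.

Take a $\delta/(6\mathcal N)$-net of the torus with $(O(\mathcal N/\delta))^d$ points. By Hoeffding's inequality, the error at a given point exceeds $\delta/2$ with probability at most $2\exp(-N\delta^2/(8\mathcal N^2))$. For a suitable $N\lesssim d(\mathcal N/\delta)^3$, these probabilities sum to less than $1/2$. Some sample therefore satisfies both the Lipschitz bound and all the bounds on the net. Its error is at most $\delta$ everywhere. ∎
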